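# Logic Programs and Recurrent Networks: Approximating All Iterates under a Perturbed Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hitzler, Hölldobler and Seda showed that continuous semantic operators of first-order logic programs can be uniformly approximated by 3-layer networks, once interpretations are encoded as real numbers. Their error bound for the associated recurrent network grows, in general, exponentially with the number of iterations. We show that an arbitrarily small change of the encoding removes both the continuity hypothesis and the growth of the error. For any countable set of operators, such as the single-step operators of all normal programs over a countable language, there is one encoding under which each operator is approximated to every accuracy, uniformly over all interpretations and all numbers of iterations. The networks feed back one real number, use exact arithmetic, and may employ the logistic function or any other nonpolynomial $C^2$ output function. The encoding stores information about future iterates in its fine scales, and it is continuous if the operators are. For locally Lipschitz squashing functions, we determine the operators for which every homeomorphism onto the Cantor set serves unchanged, and we show that in general neither a digit encoding nor an encoding with prescribed range will do.

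**Keywords** Logic Programming, Recurrent Networks, Cantor Space, Symbolic Dynamics.

## 1 Introduction

Logic programs describe structured objects by rules, whereas connectionist networks transform real numbers. One way of relating the two is to pass to a semantic operator $T$ of the program, to encode interpretations as real numbers by a mapping $\iota$, and to ask for a network whose input-output function $f$ imitates $T$. Models of programs are typically reached by iterating $T$. Hence, what one finally wants is that the iterates of $f$ imitate those of $T$.

The basic result in this setting is due to Hitzler, Hölldobler and Seda [HHS04, Theorem 4.15]. If $T$ is a locally finite consequence operator and $\iota$ is a homeomorphism onto the Cantor set, then $\iota T\iota^{-1}$ is a uniform limit of input-output functions of 3-layer networks. This result has two limitations. First, local finiteness is a continuity condition, and it already fails for the single-step operator of $p(X)\leftarrow p(Y)$. Second, an error $\varepsilon$ in one step leads to the bound $\varepsilon(1+\lambda+\dots+\lambda^{n-1})$ after $n$ steps, where $\lambda$ is a Lipschitz constant [HHS04, Theorem 4.19]. This stays bounded only for contractions.

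Our main result, Theorem 3.3, removes both limitations at the price of an arbitrarily small perturbation of the encoding. Given a countable set of operators, we construct a single encoding $\iota$ such that, for each operator $T$ in the set and each $\varepsilon>0$, some 3-layer network with rational parameters satisfies

$$|f^n(\iota(I))-\iota(T^n(I))|\le\varepsilon\qquad\text{for all interpretations } I \text{ and all } n\ge 0. \tag{1}$$

No continuity or stability of $T$ is assumed. The architecture is that of [HHS04], with one input unit and one output unit. We need slightly more regularity of the output function than is needed there, but the logistic function, the hyperbolic tangent, the ramp and the rectifier all qualify. Moreover, any continuous self-map of $[0,1]$ which approximates one step of $T$ can be replaced by a network satisfying (1), with a change that exceeds its one-step error by as little as we please.

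The order of the quantifiers is the main difficulty. The encoding is chosen before the program and before the accuracy, and the same encoding appears on both sides of (1). Thus infinitely many different nonlinear maps must follow prescribed infinite itineraries from one and the same starting point. We arrange this by giving each network its own sparse set of scales of that point, and by regulating the derivatives of its iterates so that it never drifts into the scales of another network.

The encoding obtained in this way holds information about the future of an interpretation, which the networks unpack. Our second group of results shows that some such adaptation is unavoidable for locally Lipschitz squashing functions. Approximation as in (1) is possible under *every* homeomorphism onto the Cantor set exactly when the iterates of $T$ are equicontinuous. A definite program with two clauses defeats all the usual digit encodings. Finally, the range of the encoding cannot be prescribed, and the countability assumption cannot be dropped.

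The paper is organized as follows. Section 2 fixes terminology. Section 3 reviews earlier work, proves the main theorem and applies it to models of programs. Section 4 treats prescribed encodings, and Section 5 discusses limitations and open questions.

## 2 Basic Notions

> *This section fixes notation for programs, encodings and networks, and records the approximation lemma which we need. For background, see [Llo88, HHS04].*

### 2.1 Logic Programs

Let $\mathcal L$ be a countable first-order language whose Herbrand base $B$ is infinite. A *normal program* over $\mathcal L$ is a finite set of clauses $A\leftarrow L_1\wedge\dots\wedge L_n$, with $A$ an atom and the $L_i$ literals. It is *definite* if it has no negation, and *covered* if each variable of a clause body also occurs in the head of that clause. There are countably many programs over $\mathcal L$.

Fix a finite set $\mathcal T$ of at least two truth values. We give the set $I_{\mathcal L}=\mathcal T^B$ of *interpretations* the product topology, called the generalized atomic topology in [HHS04]. It is homeomorphic to the middle-third Cantor set $\mathcal C$. By an *operator* we mean an arbitrary mapping $T:I_{\mathcal L}\to I_{\mathcal L}$.

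In the two-valued case, we regard interpretations as subsets of $B$. The *single-step operator* $T_P$ sends $I$ to the set of heads of those ground instances of clauses of $P$ whose bodies are true in $I$. The *Gelfond–Lifschitz operator* $GL_P$ sends $I$ to the least model of the definite ground program obtained by deleting the ground clauses containing some $\neg A$ with $A\in I$, and then deleting all remaining negative literals [GL88]. The fixed points of these two operators are the supported and the stable models, respectively.

Following [HHS04], call $T$ a *consequence operator* for $P$ if, for each $I$, every ground clause is true when its head is evaluated in $T(I)$ and its body in $I$. Such an operator is *locally finite* if, for all $A$ and $I$, the value $T(I)(A)$ is forced by the values of $I$ on finitely many body atoms of ground clauses with head $A$. Locally finite operators are continuous.

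### 2.2 Encodings

**2.1 Definition** An *encoding* is a mapping $\iota:I_{\mathcal L}\to[0,1]$ such that for each $A\in B$ there is $\Delta_A>0$ with
$$I(A)\ne I'(A)\quad\Longrightarrow\quad|\iota(I)-\iota(I')|\ge\Delta_A .$$

Thus an encoding is injective, and the truth value of a given atom can be read from the code at a fixed finite precision. By compactness, every continuous injection into $[0,1]$ is an encoding.

### 2.3 Connectionist Networks

Fix a continuous *output function* $\phi:\mathbb R\to\mathbb R$. By a *network* we mean a 3-layer feedforward network with one linear input unit and one linear output unit. We identify it with its input-output function
$$f(y)=\sum_{j=1}^N c_j\,\phi(w_jy-\theta_j).$$
It is *rational* if all $c_j,w_j,\theta_j$ are rational. Feeding the output back to the input yields a recurrent network, which computes the iterates $f^n$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$.

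**2.2 Definition** A network $f$ *$\varepsilon$-tracks* the operator $T$ under the encoding $\iota$ if (1) holds. We call $T$ *trackable* under $\iota$ if such a network exists for every $\varepsilon>0$.

We use the following case of Funahashi's theorem [Fun89] in Section 4.

**2.3 Theorem** If $\phi$ is continuous, bounded, non-constant and monotone increasing, then every continuous real function on a compact subset of $\mathbb R$ is a uniform limit of networks.

In Section 3 we must also control derivatives.

**2.4 Definition** The continuous function $\phi$ is *admissible* if either

(i) there is an open interval on which $\phi$ is $C^2$ and is not a polynomial, or

(ii) $\phi$ is the rectifier $\max(0,y)$ or the ramp $\min(1,\max(0,y))$.

A *polygon* is a continuous piecewise affine function on $[0,1]$ whose graph has finitely many vertices, all of them rational. Derivatives at endpoints of intervals are taken one-sidedly. The density argument in the next proof is standard [LLPS93, Pin99].

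**2.5 Lemma** Let $\phi$ be admissible, let $g$ be a polygon, and let $\tau>0$. Suppose that $g$ is affine on each of finitely many pairwise disjoint closed intervals $Q\subseteq[0,1]$ of positive length. Then there is a rational network $f$ with $\|f-g\|<\tau$ which, on each $Q$, is $C^2$ and satisfies $|f'-g'|<\tau$ and $|f''|<\tau$.

**Proof:** In case (ii), $g$ coincides on $[0,1]$ with a rational linear combination of the constant $\phi(1)$ and of functions $\phi(y-t)$ with rational $t\in[0,1]$. This combination is the required network.

In case (i), let $U$ be the given interval. Choose an open interval $U'$, with compact closure in $U$, on which $\phi$ is not a polynomial. Let $V$ be the closed linear span in $C^2[0,1]$ of the functions $\phi(wy-\theta)$ with $w[0,1]-\theta\subseteq U$. This condition is open, and these functions depend continuously on $(w,\theta)$ in the $C^2$ norm. Hence rational networks are dense in $V$.

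Let $\psi$ be a smooth mollifier of small support, and let $x\in U'$. For small $|w|$, the function $y\mapsto(\phi*\psi)(wy+x)$ lies in $V$, being a limit of Riemann sums. Differentiating $j$ times with respect to $w$ at $w=0$ shows that $y^j(\phi*\psi)^{(j)}(x)$ lies in $V$. For each $j$, the coefficient is nonzero for some $\psi$ and $x$. Otherwise $\phi$ would be a uniform limit on $U'$ of polynomials of degree less than $j$, and so would be a polynomial there. Thus $V$ contains all polynomials, and $V=C^2[0,1]$.

It remains to find a smooth $\tilde g$ which equals $g$ on each $Q$ and satisfies $\|\tilde g-g\|<\tau/2$. Take a polynomial $g_1$ with $\|g_1-g\|<\tau/2$, and let $\ell_Q$ be the affine extension of $g|_Q$. Choose smooth cut-off functions $0\le\chi_Q\le1$, equal to $1$ on $Q$, whose supports are disjoint and so small that $|\ell_Q-g|<\tau/2$ on them. Then $\tilde g=g_1+\sum_Q\chi_Q(\ell_Q-g_1)$ is as required. ■

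## 3 Approximation of All Iterates

> *After reviewing what is known, we show how countably many networks can read independent streams of bits from one real number. We then use these streams to make the networks follow semantic operators for all time.*

### 3.1 Previous Work

Hölldobler, Kalinke and Störr [HKS99] treated acyclic programs with injective level mappings, for which the encoded operator is a contraction. The paper [HHS04] extended one-step uniform approximation to locally finite operators. Its estimate for iterates uses a Lipschitz constant for an extension of the encoded operator. This should be read as an additional hypothesis, since continuity on a compact interval does not supply one. For arbitrary normal programs, [HHS04, Corollary 4.18] approximates one step at some point near the code of a given finite or cofinite interpretation.

Later work gave explicit constructions, for Lipschitz operators in [BH04] and for covered programs in [BHH08]. Seda [Sed06] approximated the semantics of definite programs through finite ground subprograms. Hitzler [Hit04] transferred the approximation results of [HHS04] to the Gelfond–Lifschitz operator, obtaining approximation almost everywhere for arbitrary programs.

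For general dynamical systems, approximation uniformly in time is known under stability or contraction assumptions [HR20, Bis22]. In a different direction, Abadie, Hutter and Bölcskei [AHB26] use the running time of a fixed recurrent network to approximate a single application of a continuous function. We know of no earlier result giving (1) at every accuracy under one encoding, even for the class of covered programs.

Several ideas in our proof come from elsewhere. Storing a symbol sequence in a real number and reading it with an expanding map is classical symbolic dynamics. It is used for computation in [Moo90, SS95] and for fitting arbitrary data in [Pia18]. Assigning disjoint arithmetic progressions of stages to countably many requirements in a nested interval construction is Schmidt's device [Sch66]. Färm [Fär09] used games of this kind to obtain orbits which are simultaneously non-dense for different expanding maps. Here we need to prescribe whole itineraries, and for this we add the control slots described below. Finally, making countably many Borel maps continuous by refining a topology is standard in descriptive set theory [Kec95], and our encoding has a similar effect.

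### 3.2 Sharing One Real Number between Many Networks

Put $b=100$. We shall shrink an interval by the factor $b$ at each of a sequence of stages, which we call *slots* and number by integers.

A *format* is a triple of integers $(\sigma,d,m)$ with $\sigma,d\ge1$ and $m\ge2$. Put $M=md$. The *track* of the format is the set of slots $\{\sigma+jd: j\ge0\}$. The slot $\sigma+nM+id$, where $n\ge0$ and $0\le i<m$, is *position $i$ of round $n$*. Slots in position $m-1$ are *control slots*.

For $0\le i<m$, put $u_i=b^{-\sigma-id}/24$. The *cells of level $i$* are the intervals
$$[2l\,u_i,\ (2l+1)u_i],\qquad l\in\mathbb Z,$$
and the *colour* of such a cell is $l \bmod 2$. Cells of the same level are pairwise disjoint. Every interval of length at least $6u_i$ contains in its interior a cell of level $i$ of each colour.

A *branch* is a cell $Q\subseteq[0,1]$ of level $m-1$ which lies in some cell of each level $0,\dots,m-2$. The colours of these $m-1$ cells form the *message* $v(Q)\in\{0,1\}^{m-1}$. The *slope* $\lambda_Q$ is $2b^M$ if $Q$ itself has colour $0$, and $b^M/2$ if it has colour $1$. The branches form a finite non-empty family of pairwise disjoint intervals.

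**3.1 Definition** A function $f:\mathbb R\to\mathbb R$ is a *reader* for a format if, on each branch $Q$, it is $C^2$ and satisfies
$$f(Q)\subseteq[0,1],\qquad 0.9\,\lambda_Q\le f'\le1.1\,\lambda_Q,\qquad|f''|\le1 .$$

**3.2 Proposition** Let $f_1,f_2,\dots$ be readers for formats $(\sigma_k,d_k,m_k)$ whose tracks are pairwise disjoint, and suppose that $\sigma_k\ge s_0\ge1$ for all $k$. Let $\Sigma$ be the set of slots $s\ge s_0$ which are not control slots, and let $J\subseteq[0,1]$ be a closed interval of length $b^{-s_0}$. Then one can assign to each $z\in\{0,1\}^\Sigma$ closed intervals
$$J=J_{s_0}\supseteq J_{s_0+1}\supseteq\cdots,\qquad|J_s|=b^{-s},$$
with common point $\kappa_J(z)$, so that the following hold.

(a) $J_s$ depends on $z$ only through its values at slots less than $s$.

(b) The mapping $\kappa_J$ is continuous and injective.

(c) For all $k\ge1$ and $n\ge0$, the point $f_k^n(\kappa_J(z))$ lies in a branch of the $k$th format. The message of this branch is the sequence of values of $z$ at positions $0,\dots,m_k-2$ of round $n$ of the $k$th track.

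**Proof:** We construct $J_{s+1}$ from $J_s$. All choices are made by a fixed rule depending only on $s$, on $J_s$ and, if $s\in\Sigma$, on $z(s)$. This gives (a).

If $s$ lies in no track, let $J_{s+1}$ be the leftmost or the rightmost subinterval of $J_s$ of length $b^{-s-1}$, according as $z(s)$ is $0$ or $1$.

Now consider the $k$th track, and drop the index $k$. Write $R_n=J_{\sigma+nM}$ and $q_n=b^{-nM}(f^n)'$. We maintain the following assertion at the start of round $n$.

> $(H_n)$ Each of the sets $f^j(R_n)$, $j<n$, lies in a branch. Moreover, $f^n(R_n)\subseteq[0,1]$, and $1/4\le q_n\le4$ on $R_n$.

Assertion $(H_0)$ is trivial. Suppose that $(H_0),\dots,(H_n)$ hold. We describe round $n$ and prove $(H_{n+1})$. About the slots outside this track we use only that they produce nested intervals of the stated lengths. The argument therefore applies to all tracks simultaneously.

*Distortion.* For $j<n$ we have $R_n\subseteq R_j$, so
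$$|f^j(R_n)|\le4b^{jM}b^{-\sigma-nM}\le4b^{-(n-j)}.$$
On a branch, $f'\ge1$ and $|f''|\le1$, so $\log f'$ is $1$-Lipschitz there. By the chain rule,
$$q_n(y)/q_n(y')\le\exp(4/99)<1.1\qquad\text{for all } y,y'\in R_n. \tag{2}$$

*Writing a colour.* Let $s=\sigma+nM+id$, with $0\le i<m$. If $i<m-1$, the desired colour is $z(s)$. If $i=m-1$, let $y^*$ be the left endpoint of $J_s$. We may then choose colour $0$ if $q_n(y^*)<1.1$, and colour $1$ if $q_n(y^*)>1$. At least one of these is permitted.

Since $J_s\subseteq R_n$, the function $f^n$ maps $J_s$ increasingly onto an interval of length at least
$$\tfrac14\,b^{nM-s}=6u_i .$$
Choose a cell of level $i$ of the desired colour in the interior of this interval. Its preimage in $J_s$ is an interval of length at least
$$\frac{u_i}{4b^{nM}}=\frac{b^{-s}}{96}>b^{-s-1}.$$
Choose $J_{s+1}$ in the interior of this preimage.

*End of the round.* The $m$ cells chosen in round $n$ are nested and lie in $[0,1]$. The last of them is therefore a branch $Q$, it has the message required in (c), and $f^n(R_{n+1})\subseteq Q$. Hence $f^{n+1}(R_{n+1})\subseteq[0,1]$. On $R_{n+1}$ we have
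$$q_{n+1}=q_n\cdot b^{-M}(f'\circ f^n).$$

- If $Q$ has colour $0$, the first factor lies in $[1/4,\,1.21]$ by $(H_n)$ and (2), and the second lies in $[1.8,\,2.2]$.
- If $Q$ has colour $1$, the first factor lies in $[1/1.1,\,4]$, and the second lies in $[0.45,\,0.55]$.

In both cases the product lies in $[1/4,4]$. This proves $(H_{n+1})$. Since $\kappa_J(z)\in R_{n+1}$, it also proves (c).

Continuity of $\kappa_J$ follows from (a). For injectivity, let $s$ be the first slot at which $z$ and $z'$ differ. Both sequences give the same $J_s$. The two intervals $J_{s+1}$ either lie at opposite ends of $J_s$, or are mapped by the same $f_k^n$ into different cells of one level. In either case they are disjoint. ■

Without the control slots, the factors between $0.9$ and $1.1$ could accumulate, and the scales read by one network could run into those read by another. One bit per round suffices to prevent this.

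### 3.3 Approximation by Recurrent Networks

We can now prove the main result.

**3.3 Theorem** Let $\phi$ be admissible, and let $\mathcal S$ be a non-empty countable set of operators on $I_{\mathcal L}$. Let $\iota_0:I_{\mathcal L}\to[0,1]$ be continuous, and let $\eta>0$. Then there is an encoding $\iota$ with $\sup_I|\iota(I)-\iota_0(I)|<\eta$ which has the following properties.

(a) For every $T\in\mathcal S$ and every $\varepsilon>0$, there is a rational network $f$ such that
$$|f^n(\iota(I))-\iota(T^n(I))|\le\varepsilon\qquad\text{for all } I\in I_{\mathcal L}\text{ and all } n\ge0 .$$
In particular, $\iota T\iota^{-1}$ extends to a continuous self-map of $[0,1]$.

(b) If $F:[0,1]\to[0,1]$ is continuous and $\rho>\sup_I|F(\iota(I))-\iota(T(I))|$, then the network in (a) can be chosen with $\|f-F\|<\rho$.

(c) If all operators in $\mathcal S$ are continuous, then $\iota$ is a homeomorphism onto its range. If they are all Borel, then $\iota$ is Borel.

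**Proof:** We first build countably many networks, then the encoding, and finally show that the networks include all those we need.

*Step 1: the networks.* A *task* is a tuple $(T,G,r,m)$, where $T\in\mathcal S$, $G$ is a polygon with values in $[0,1]$, $m\ge2$ is an integer, and $r\ge2^{-m}$ is rational. For a task we put $\delta=2^{-m}$, and we write $\operatorname{Lip}G$ for the Lipschitz constant of $G$.

Enumerate the tasks by $k=1,2,\dots$, and choose $s_0\ge1$ with $3b^{-s_0}<\eta$. Give the $k$th task a format $(\sigma,d,m)$ with $d=2^{k+1}$ and $\sigma\equiv2^k\pmod d$, where $\sigma\ge s_0$ is so large that
$$b^{d-\sigma}\le\delta\qquad\text{and}\qquad b^{-\sigma}\operatorname{Lip}G\le\delta/2 .$$
The slots of the $k$th track are divisible by $2^k$ but not by $2^{k+1}$. Hence the tracks are pairwise disjoint and contain no odd slot.

Fix a task. List the $2^{m-1}$ points $\delta,3\delta,\dots,1-\delta$ as $\gamma(v)$, with $v\in\{0,1\}^{m-1}$. Every point of $[0,1]$ is within $\delta$ of one of them. For a branch $Q$ with left endpoint $y_Q$, define
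$$t_Q=\text{the point of }[G(y_Q)-r,\ G(y_Q)+r]\text{ nearest to }\gamma(v(Q)).$$
Since $r\ge\delta$ and $G(y_Q)\in[0,1]$, we have $t_Q\in[\delta,1-\delta]$.

Put $g(y)=t_Q+\lambda_Q(y-y_Q)$ for $y\in Q$. We have
$$|Q|\le b^{-\sigma}\le\delta\qquad\text{and}\qquad\lambda_Q|Q|\le b^{d-\sigma}/12\le\delta/12 .$$
So $|g-G|\le r+\delta/12+\delta/2$ on each branch. Extend $g-G$ affinely between consecutive branches, and as a constant beyond the outermost ones. This makes $g$ a polygon satisfying the same bound on all of $[0,1]$.

Apply Lemma 2.5 with $\tau=\delta/4$. We obtain a rational network $f$ with
$$\|f-G\|\le r+\delta,\qquad|f-t_Q|\le\delta\ \text{ on each branch }Q. \tag{3}$$
On each branch we then have $f(Q)\subseteq[0,1]$, and also $|f'-\lambda_Q|<1/16$ and $|f''|<1/16$. Thus $f$ is a reader, and Proposition 3.2 applies to the sequence of these networks.

*Step 2: the encoding.* Let $\mathcal J$ be the finite family of the pairwise disjoint intervals $[2lb^{-s_0},(2l+1)b^{-s_0}]$ contained in $[0,1]$. Partition $I_{\mathcal L}$ into finitely many clopen sets on which $\iota_0$ varies by at most $b^{-s_0}$. To each of these sets assign a member of $\mathcal J$ at distance at most $b^{-s_0}$ from one of its values. We obtain a locally constant mapping $I\mapsto J(I)\in\mathcal J$ such that every point of $J(I)$ is within $3b^{-s_0}$ of $\iota_0(I)$.

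We shall define sequences $z_I\in\{0,1\}^\Sigma$ and put
$$\iota(I)=\kappa_{J(I)}(z_I).$$
Write $J_s(I)$ for the corresponding intervals of Proposition 3.2. Fix a bijection between the odd slots $s\ge s_0$ and the pairs $(A,t)\in B\times\mathcal T$. Define $z_I(s)$ by recursion on $s$, simultaneously for all $I$, as follows.

1. If $s$ is odd and corresponds to $(A,t)$, then $z_I(s)=1$ exactly when $I(A)=t$.
2. If $s$ is even and lies in no track, then $z_I(s)=0$.
3. Suppose that $s$ is position $i\le m-2$ of round $n$ in the track of a task $(T,G,r,m)$ with format $(\sigma,d,m)$. Let $\gamma(v)$ be the listed point nearest to the left endpoint of $J_\sigma(T^{n+1}(I))$, taking the smaller one in case of a tie. With $v=(v_0,\dots,v_{m-2})$, put $z_I(s)=v_i$.

The recursion is legitimate. Indeed, by Proposition 3.2(a), the interval $J_\sigma(I')$ depends only on $J(I')$ and on values of $z_{I'}$ at slots less than $\sigma$. Since $\sigma\le s$, these values have already been defined for every $I'$.

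As $\iota(I)\in J(I)$, we have $\sup_I|\iota(I)-\iota_0(I)|<\eta$. The mapping $(J,z)\mapsto\kappa_J(z)$ is a continuous injection on the compact space $\mathcal J\times\{0,1\}^\Sigma$. For each slot $s\in\Sigma$, it therefore sends the sets $\{z(s)=0\}$ and $\{z(s)=1\}$ to sets at positive distance from each other. By item 1, $\iota$ is an encoding.

*Step 3: tracking.* We claim that the network $f$ of a task $(T,G,r,m)$ $3\delta$-tracks $T$, provided that
$$\sup_I|G(\iota(I))-\iota(T(I))|+4\delta\operatorname{Lip}G+2\delta\le r. \tag{4}$$
Fix $I$, and put $y_n=f^n(\iota(I))$ and $x_n=\iota(T^n(I))$. Then $y_0=x_0$. Assume that $|y_n-x_n|\le3\delta$.

By Proposition 3.2(c) and item 3, the point $y_n$ lies in a branch $Q$ with
$$|\gamma(v(Q))-x_{n+1}|\le\delta+b^{-\sigma}\le2\delta .$$
We also have $|y_Q-x_n|\le|Q|+3\delta\le4\delta$. Consequently, by (4),
$$|G(y_Q)-\gamma(v(Q))|\le|G(y_Q)-G(x_n)|+|G(x_n)-x_{n+1}|+2\delta\le r .$$
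This means that $t_Q=\gamma(v(Q))$. Now (3) gives $|y_{n+1}-x_{n+1}|\le\delta+2\delta$, and the claim follows by induction.

*Step 4: conclusion.* For (a), take $G=0$ and $r=2$, and choose $m\ge2$ with $3\delta\le\varepsilon$. The left side of (4) is at most $3/2$, so the claim applies. Taking $n=1$ and letting $\varepsilon$ tend to $0$, we see that $\iota T\iota^{-1}$ is a uniform limit of uniformly continuous functions on the range of $\iota$. It therefore extends continuously to the closure of this range, and then to a self-map of $[0,1]$.

For (b), put $e=\sup_I|F(\iota(I))-\iota(T(I))|$. Choose a rational $r$ with $e<r<\rho$, and a polygon $G$ with values in $[0,1]$ such that
$$\|G-F\|<\min(r-e,\ \rho-r).$$
The supremum in (4) is then less than $r$. For all large $m$, the tuple $(T,G,r,m)$ is a task satisfying (4), we have $3\delta\le\varepsilon$, and (3) gives $\|f-F\|\le r+\delta+\|G-F\|<\rho$.

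For (c), consider the mapping which sends $I$ to $J(I)$ together with the values of $z_I$ at slots less than $s$. It takes values in a finite discrete set. By induction on $s$, using items 1–3, it is continuous if all members of $\mathcal S$ are continuous, and Borel if they are all Borel. The same then holds for the left endpoint of $J_s(I)$, and for the uniform limit $\iota$ of these endpoints. Finally, a continuous injection of the compact space $I_{\mathcal L}$ into $\mathbb R$ is a homeomorphism onto its range. ■

The hypothesis for continuity in (c) is necessary. If $\iota$ is continuous, then (a) forces every $T\in\mathcal S$ to be continuous.

To compare the theorem with [HHS04], we restate part of it in terms of the unperturbed encoding.

**3.4 Corollary** Let $\phi$ be admissible, let $T$ be any operator, let $\iota_0:I_{\mathcal L}\to\mathcal C$ be any homeomorphism, and let $\varepsilon>0$. There is a rational network $f$ such that, for every $I$, some $x\in[0,1]$ satisfies
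$$|f^n(x)-\iota_0(T^n(I))|<\varepsilon\qquad\text{for all } n\ge0 .$$
If $T$ is continuous, then $f$ can be chosen so that also $|f(\iota_0(I))-\iota_0(T(I))|<\varepsilon$ for all $I$.

**Proof:** Apply Theorem 3.3 with $\mathcal S=\{T\}$, with $\eta\le\varepsilon/2$ and with accuracy $\varepsilon/2$, and take $x=\iota(I)$. If $T$ is continuous, first extend $\iota_0T\iota_0^{-1}$ to a continuous $F:[0,1]\to[0,1]$. For sufficiently small $\eta$, uniform continuity of $F$ gives $\sup_I|F(\iota(I))-\iota(T(I))|<\varepsilon$. Now use part (b) with $\rho=\varepsilon$. ■

For admissible $\phi$, the last assertion contains Theorem 4.15 of [HHS04]. The first assertion extends Corollary 4.18 of that paper from one step at one finite or cofinite interpretation to all steps at all interpretations, with a single network.

### 3.4 Models and Effectivity

In this subsection we use two truth values.

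**3.5 Corollary** Let $\phi$ be admissible. There is a Borel encoding $\iota$, depending only on $\mathcal L$ and $\phi$, under which $T_P$ and $GL_P$ are trackable for every normal program $P$ over $\mathcal L$. For each such operator $T$ and each finite non-empty $E\subseteq B$, there are a rational network $f$ and a function $D:\mathbb R\to2^E$ with finitely many steps such that
$$D(f^n(\iota(I)))=T^n(I)\cap E\qquad\text{for all } I \text{ and all } n\ge0 .$$

**Proof:** Each of the conditions $A\in T_P(I)$ and $A\in GL_P(I)$ is witnessed, when it holds, by finitely many values of $I$. These conditions are therefore open, and the operators are Borel. They form a countable set, to which we apply Theorem 3.3.

Put $\Delta=\min_{A\in E}\Delta_A$. The sets $\{\iota(I):I\cap E=E'\}$, for $E'\subseteq E$, have mutual distances at least $\Delta$. Their open $\Delta/3$-neighbourhoods are disjoint, and each is a finite union of intervals. Let $D$ take the value $E'$ on the corresponding neighbourhood, and the value $\emptyset$ outside all of them. Choose $f$ to $\Delta/4$-track $T$. ■

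For example, if $P$ is definite and the network for $T_P$ is started at $\iota(\emptyset)$, then the decoded output is eventually constant, and equals the least model of $P$ restricted to $E$. This holds whether or not $P$ is covered. If the network for $GL_P$ is started at the code of a stable model, the decoded output agrees with that model on $E$ at all times.

For covered programs, the whole construction is effective.

**3.6 Proposition** Suppose that $\mathcal L$ has finitely many non-logical symbols, that $\phi$ is the logistic function, the ramp or the rectifier, and that $\iota_0$ is computable. Let $\mathcal S$ consist of the operators $T_P$ of all covered programs over $\mathcal L$. Then the encoding of Theorem 3.3 can be chosen so that $\iota(I)$ is computable uniformly from an oracle for $I$, and a network as in part (a) is computable from $P$ and a rational $\varepsilon>0$.

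**Proof:** Index the tasks by programs. Their formats and the polygons $g$ are computable, and the mapping $I\mapsto J(I)$ is a finite table. The network of Lemma 2.5 is explicit for the ramp and the rectifier. For the logistic function it is found by a dovetailed search, because strict inequalities between computable functions on compact rational intervals are semi-decidable.

In Proposition 3.2, choose the colour at a control slot by running the tests $q_n(y^*)<1.1$ and $q_n(y^*)>1$ in parallel. Find the cell and an interval $J_{s+1}$ with rational endpoints by a dovetailed search. This is possible because $f^n$ is increasing on $J_s$, so that the required inclusions are strict inequalities between computable reals.

Finally, for covered $P$, each ground atom is the head of a computable finite set of ground clauses. Hence $T_P(I)$ is computable uniformly from $P$ and $I$. The recursion in Step 2 calls itself only at smaller slots, so it computes $J_s(I)$ for every $s$. ■

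## 4 Prescribed Encodings

> *We now ask how much of the freedom in Theorem 3.3 is needed. Throughout this section, $\phi$ is locally Lipschitz, and networks may have arbitrary real parameters.*

### 4.1 Homeomorphisms onto the Cantor Set

We begin by observing that, whenever tracking is possible, the first $O(n)$ digits of a code must already distinguish the possible values of a given atom at time $n$.

**4.1 Lemma** Let $T$ be trackable under an encoding $\iota$, and let $A\in B$. Then there are $c>0$ and $\Lambda\ge1$ such that, for all $I$, $I'$ and $n$,
$$T^n(I)(A)\ne T^n(I')(A)\quad\Longrightarrow\quad|\iota(I)-\iota(I')|\ge c\Lambda^{-n}.$$

**Proof:** Put $c=\Delta_A/3$, and let $f$ be a network which $c$-tracks $T$. The orbits of codes under $f$ stay in $[-1,2]$, where $f$ has a Lipschitz constant $\Lambda\ge1$. Under the stated hypothesis,
$$\Lambda^n|\iota(I)-\iota(I')|\ge|f^n(\iota(I))-f^n(\iota(I'))|\ge\Delta_A-2c=c .$$
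■

The approximation theorem of [HHS04] holds for every homeomorphism onto $\mathcal C$. The next result says exactly when the same is true of tracking. Its condition (ii) is equicontinuity of the iterates of $T$.

**4.2 Theorem** Suppose that $\phi$ is locally Lipschitz and satisfies the hypotheses of Theorem 2.3. For an operator $T$, the following are equivalent.

(i) $T$ is trackable under every homeomorphism $\iota:I_{\mathcal L}\to\mathcal C$.

(ii) For each $A\in B$ there is a finite set $S_A\subseteq B$ such that, for all $n\ge0$, the value $T^n(I)(A)$ depends only on the restriction of $I$ to $S_A$.

If (ii) fails, then the homeomorphisms under which $T$ is trackable form a meagre set.

**Proof:** Assume (ii), and let $\iota$ and $\varepsilon$ be given. Choose a finite $E\subseteq B$ such that interpretations agreeing on $E$ have codes within $\varepsilon/2$ of each other. Call $I$ and $I'$ equivalent if $T^n(I)$ and $T^n(I')$ agree on $E$ for all $n\ge0$. By (ii), there are finitely many classes, and they are clopen. The operator $T$ maps each class $U$ into a class $U^+$.

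Choose points $y_U\in\iota(U)$. Choose $0<\beta\le\varepsilon/2$ so that the closed $\beta$-neighbourhoods $K_U$ of the sets $\iota(U)$ are pairwise disjoint. By Theorem 2.3, there is a network $f$ with $|f-y_{U^+}|<\beta$ on each $K_U$. Then $f(K_U)\subseteq K_{U^+}$. By induction, $f^n(\iota(I))$ lies in $K_U$, where $U$ is the class of $T^n(I)$. Since $\iota(U)$ has diameter at most $\varepsilon/2$, the network $\varepsilon$-tracks $T$.

Now suppose that (ii) fails for the atom $A$, and enumerate $B$. For each $j\ge1$ there are interpretations $I_j,I_j'$ agreeing on the first $j$ atoms, and there is $n_j$, with $T^{n_j}(I_j)(A)\ne T^{n_j}(I'_j)(A)$. Fix a compatible metric on $I_{\mathcal L}$. The homeomorphisms onto $\mathcal C$ form a complete metric space under the sum of the uniform distances between the mappings and between their inverses. In this space, the sets
$$O_l=\{\iota:\ |\iota(I_j)-\iota(I'_j)|<j^{-n_j-1}\text{ for some } j\ge l\}$$
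are open.

They are also dense. Given $\iota$, let $W_j$ be the clopen set of interpretations agreeing with $I_j$ on the first $j$ atoms. Since $W_j$ is a Cantor space, there is a homeomorphism $\pi_j$ of $I_{\mathcal L}$ which is the identity outside $W_j$, fixes $I_j$, and moves $I_j'$ as close to $I_j$ as we please. We can thus arrange that $\iota\circ\pi_j\in O_l$ for all $j\ge l$. The diameters of the $W_j$ tend to $0$, so $\iota\circ\pi_j$ tends to $\iota$.

By Baire's theorem, $\bigcap_lO_l$ is non-empty, and its complement is meagre. For $\iota$ in this intersection, the defining inequality holds for arbitrarily large $j$. If $T$ were trackable under $\iota$, this would contradict Lemma 4.1 as soon as $j>\max(\Lambda,1/c)$. ■

### 4.2 Digit Encodings

In the two-valued case, the usual encodings have the form
$$\iota(I)=c\sum_{A\in I}\beta^{-\ell(A)},$$
where $\beta\ge3$, $0<c\le\beta-1$, and $\ell$ is an injection of $B$ into the positive integers. We call them *digit encodings*. Let $\mathcal L_0$ be the language with one constant $a$, two unary function symbols $h_0,h_1$, and one unary predicate symbol $p$.

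**4.3 Proposition** For the definite covered program
$$P=\{\,p(X)\leftarrow p(h_0(X)),\quad p(X)\leftarrow p(h_1(X))\,\}$$
over $\mathcal L_0$, the operator $T_P$ is not trackable under any digit encoding.

**Proof:** There are $2^n$ ground atoms with exactly $n$ occurrences of the symbols $h_0,h_1$. One of them, say $A_n$, has $\ell(A_n)\ge2^n$. We have $T_P^n(\{A_n\})=\{p(a)\}$ and $T_P^n(\emptyset)=\emptyset$, whereas $|\iota(\{A_n\})-\iota(\emptyset)|\le c\beta^{-2^n}$. For large $n$, this is incompatible with the conclusion of Lemma 4.1. ■

### 4.3 Encodings with a Given Range

For continuous operators, the range of the encoding in Theorem 3.3 is homeomorphic to $\mathcal C$. We show finally that it cannot be required to equal $\mathcal C$, or any other set chosen in advance.

**4.4 Theorem** Let $\phi$ be locally Lipschitz. For every $K\subseteq[0,1]$, there is a continuous operator which is not trackable under any encoding with range $K$. In particular, no single encoding makes all continuous operators trackable.

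**Proof:** For a set $Z$ of finite binary words, let $Y_Z\subseteq\{0,1,2\}^{\mathbb N}$ consist of the sequences having no factor $2w2$ with $w$ a binary word outside $Z$. This set is non-empty, closed and invariant under the shift. Hence $Y_Z\times\mathcal C$ is a Cantor space, and we identify it with $I_{\mathcal L}$ by a homeomorphism.

Let $T_Z$ act as the shift on the first factor and as the identity on the second. For $i=0,1,2$, let $U_i^Z$ be the clopen set on which the first letter is $i$. Then $w\in Z$ if and only if some orbit of $T_Z$ starts by visiting these sets in the order given by the word $2w2$.

A *type* is a tuple $(V_0,V_1,V_2,\varepsilon,N)$. Here $\varepsilon\in(0,1)$ is rational, $N$ is a positive integer, and the $V_i$ are finite unions of rational intervals with mutual distances greater than $3\varepsilon$. Say that $Z$ *has* this type if there are

- an encoding $\iota$ with range $K$ such that $\iota(U_i^Z)\subseteq V_i$ for each $i$, and
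- a network with $N$ hidden units and parameters in $[-N,N]$ which $\varepsilon$-tracks $T_Z$ under $\iota$.

There are countably many types. An encoding maps disjoint clopen sets to sets at positive distance, because membership in a clopen set depends on finitely many atoms. So if $T_Z$ is trackable under an encoding with range $K$, then $Z$ has some type.

Fix a type. Since $\phi$ is locally Lipschitz, there is $\Lambda\ge2$ with the following property. If $f$ and $\tilde f$ are networks of the kind just described whose corresponding parameters differ by at most $\xi$, then
$$|f(y)-\tilde f(\tilde y)|\le\Lambda(|y-\tilde y|+\xi)\qquad\text{for } y,\tilde y\in[-1,2].$$

Suppose that $Z$ and $\tilde Z$ have this type, with witnesses $(\iota,f)$ and $(\tilde\iota,\tilde f)$ for which $\xi\le\varepsilon\Lambda^{-n-2}$. Write a point $y\in K$ as $y=\iota(I)=\tilde\iota(\tilde I)$. Both of its network orbits stay in $[-1,2]$. For $j\le n+1$, induction gives
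$$|f^j(y)-\tilde f^j(y)|\le\xi(\Lambda+\dots+\Lambda^j)\le\varepsilon .$$
The codes $\iota(T_Z^j(I))$ and $\tilde\iota(T_{\tilde Z}^j(\tilde I))$ are therefore within $3\varepsilon$ of each other, and so they lie in the same $V_i$. Since $y\in K$ was arbitrary, $Z$ and $\tilde Z$ contain the same words of length $n$.

Cover the parameter cube by cubes of side $\varepsilon\Lambda^{-n-2}$. It follows that, as $Z$ ranges over the sets of the given type, $Z\cap\{0,1\}^n$ takes at most
$$\lceil2N\Lambda^{n+2}/\varepsilon\rceil^{3N}$$
values. For large $n$, this is less than the number $2^{2^n}$ of subsets of $\{0,1\}^n$.

Enumerate the types. Choose $n_1<n_2<\cdots$ and sets $Z_k\subseteq\{0,1\}^{n_k}$ such that $Z_k$ is not among the values arising from the $k$th type. Then $Z=\bigcup_kZ_k$ has no type, and $T_Z$ is the required operator. For the last assertion, let $K$ be the range of the given encoding. ■

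This obstruction lies within the class of operators considered in [HHS04]. Over $\mathcal L_0$ and in classical logic, every continuous operator is a locally finite consequence operator for the program $p(X)\leftarrow p(Y)\wedge\neg p(Y)$. Indeed, all its clause bodies are false, and every ground atom occurs in a body for every head.

## 5 Conclusions and Further Work

For admissible output functions, the 3-layer architecture with one fed-back number suffices to approximate all iterates of the semantic operators of all normal programs over a countable language. One encoding, arbitrarily close to the usual one, serves for every program and every accuracy. The results of Section 4 show that, for locally Lipschitz output functions, such an encoding has to be adapted to the operators.

The theorem is a statement about representation, and it does not provide an efficient method of deduction. Much of the work of iterating the operator is done when the code is formed, and Lemma 4.1 shows that the leading digits of the code must reflect the outcome. We assume exact real arithmetic, and we have made no attempt to keep the networks small. If one of the operators is discontinuous, then the encoding is necessarily discontinuous too, and hence not computable.

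Several questions remain. Our distortion estimate uses second derivatives, and we do not know whether Theorem 3.3 holds for every squashing function allowed by Theorem 2.3. The operators of Theorem 4.4 need not be single-step operators, so it is open whether $T_P$, for every covered program $P$, is trackable under some homeomorphism onto $\mathcal C$ itself. It would also be useful to know how many hidden units are needed when many programs share one encoding.
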